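# A Short Convergence Proof for Event Detection on the Regularization Path of Quadratic Loss Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Karasuyama and Takeuchi locate the breakpoints of the regularization path of quadratic loss support vector machines by iterated rational approximation. Their main theorems state that the iteration converges to the first root of the event equation, and that the rate is quadratic if this root is simple. In this paper we derive both theorems from one exact formula for the approximation error. The formula shows that the error is nonnegative and at most a constant times the squared step length. The first property prevents overshooting, and the second gives both the convergence and its rate. The proof covers all four event types and includes the one-sided bounds that the original argument takes from earlier work. Its only tools are Jensen's inequality and elementary properties of continuous functions.**

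***Index Terms*—support vector machines, regularization path, rational approximation, quadratic convergence**

## I. Introduction

In this paper we consider a classifier $f(\boldsymbol x)=\boldsymbol w^\top\Phi(\boldsymbol x)$, with feature map $\Phi$, fitted to examples $(\boldsymbol x_i,y_i)$, $y_i\in\{1,-1\}$, by solving

$$\min_{\boldsymbol w}\ \sum_{i=1}^n \ell(y_i,f(\boldsymbol x_i))+\lambda\|\boldsymbol w\|^2. \tag{1}$$

The solution, viewed as a function of $\lambda>0$, is the *regularization path*. For the support vector machine (SVM) with hinge loss, its breakpoints are found from linear equations [3]. Karasuyama and Takeuchi [4] showed that the squared hinge and modified Huber losses lead to rational equations instead. They solved these by adapting the *rational approximation* of Bunch, Nielsen and Sorensen [1]. They then proved convergence [4, Theorem 2] and a quadratic rate [4, Theorem 3] by two separate arguments modeled on [1].

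The method of [1] was designed for the secular equation of a rank-one eigenvalue update. Li [5] studied its variants and their implementation. Melman [7] unified the analysis of such methods by viewing them as improvements of Newton's method for an equivalent problem. The classical secular function is monotone between consecutive poles, whereas the functions of [4] need not be monotone and may have several roots. For general equations, Sergeyev *et al.* [9] used lower support functions to find the first root. Li *et al.* [6] developed the principle that solving one-sided surrogate equations gives monotone iterates.

We replace both arguments of [4] by a single estimate. If $F$ is the event function and $F_\tau$ is its rational approximation at $\tau$, then, on the relevant interval,

$$0\le F(t)-F_\tau(t)\le M(t-\tau)^2 .$$

Both inequalities are read off from one identity, and each theorem then follows in a few lines.

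Several ingredients are not ours. The iteration, the left inequality and its use against overshooting are in [1], [4]. Bounding a residual by the square of the last step is a standard device in the analysis of Newton's method [8]. Replacing a set of poles by their mean or their minimum is the lowest order case of the Gauss and Gauss–Radau bounds [2]. Our contribution is the short proof obtained by combining these ideas in the error formula (9). We assume none of the cited bounds or convergence results.

Section II recalls the SVM and the rational form of its path. Section III defines the iteration and proves the estimate. Section IV gives two examples of exceptional cases, and Section V concludes. The theorems are stated and proved in the Appendix.

## II. The Quadratic Loss Support Vector Machine

We use the model of [4]. Fix $\rho>0$ and $h\in(0,\infty]$, and put $\xi=\max(0,\rho-yf(\boldsymbol x))$. The loss is $\xi^2$ for $\xi\le h$ and $2h\xi-h^2$ otherwise. Let $\boldsymbol Q$ be the positive semi-definite matrix with $Q_{ij}=y_iy_j\Phi(\boldsymbol x_i)^\top\Phi(\boldsymbol x_j)$. The dual of (1) is

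$$\max_{\boldsymbol\alpha}\ -\frac1{2\lambda}\boldsymbol\alpha^\top\boldsymbol Q\boldsymbol\alpha+\rho\mathbf 1^\top\boldsymbol\alpha-\frac12\|\boldsymbol\alpha\|^2\quad\text{s.t.}\quad 0\le\alpha_i\le h,$$

and $\lambda y_if(\boldsymbol x_i)=(\boldsymbol Q\boldsymbol\alpha)_i$.

Let $\mathcal R$, $\mathcal C$ and $\mathcal L$ collect the indices with $\alpha_i=0$, $0<\alpha_i<h$ and $\alpha_i=h$, respectively. When $h=\infty$, all terms and events involving $\mathcal L$ are omitted. Stationarity on $\mathcal C$ gives $(\boldsymbol Q_{\mathcal C}+\lambda\boldsymbol I)\boldsymbol\alpha_{\mathcal C}=\rho\lambda\mathbf 1-h\boldsymbol Q_{\mathcal C,\mathcal L}\mathbf 1$. With $t=-\lambda$, this becomes

$$\boldsymbol\alpha_{\mathcal C}=\rho\mathbf 1-(\boldsymbol Q_{\mathcal C}-t\boldsymbol I)^{-1}(\rho\boldsymbol Q_{\mathcal C}\mathbf 1+h\boldsymbol Q_{\mathcal C,\mathcal L}\mathbf 1). \tag{2}$$

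Let $\sigma_j\ge0$ be the eigenvalues of $\boldsymbol Q_{\mathcal C}$. Diagonalizing (2) shows that, while the index sets stay fixed, each $\alpha_i$ and each $(\boldsymbol Q\boldsymbol\alpha)_i$ is a constant plus a linear combination of the fractions $1/(\sigma_j-t)$.

## III. The Rational Approximation

In this section we put the event equations into a common form and compute the error of their approximation.

### A. Event Equations

An *event* is the passage of an index from one set to another. A candidate event is found by increasing $t$ until the corresponding function in Table I falls to zero.

**TABLE I. Event functions**

| Type | Move of index $i$ | $F(t)$ |
|---|---|---|
| 1 | $\mathcal C\to\mathcal R$ | $\alpha_i$ |
| 2 | $\mathcal C\to\mathcal L$ | $h-\alpha_i$ |
| 3 | $\mathcal R\to\mathcal C$ | $(\boldsymbol Q\boldsymbol\alpha)_i+\rho t$ |
| 4 | $\mathcal L\to\mathcal C$ | $-(\boldsymbol Q\boldsymbol\alpha)_i-(\rho-h)t$ |

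Sorting the fractions by the signs of their coefficients, we can write each of these functions as

$$F(t)=d+ct+\psi(t)-\varphi(t),\qquad t<0, \tag{3}$$

where $c,d\in\mathbb R$ and

$$\psi(t)=\sum_{j\in\mathcal P}\frac{a_j}{\sigma_j-t},\qquad \varphi(t)=\sum_{j\in\mathcal N}\frac{a_j}{\sigma_j-t},\qquad a_j>0,\ \sigma_j\ge0 .$$

From now on, $F$ is any function of this form. The current point is $t_0$, and the target is the first root $t^*\in(t_0,0)$:

$$F(t)>0\ \text{ for }t\in(t_0,t^*),\qquad F(t^*)=0. \tag{4}$$

### B. The Iteration

Put $\delta=\min_{j\in\mathcal N}\sigma_j$. The approximation of $F$ at $\tau<0$ is

$$F_\tau(t)=d+ct+\frac{p}{q-t}-\Big(r+\frac{s}{\delta-t}\Big), \tag{5}$$

where

$$\begin{aligned}
p&=\frac{\psi(\tau)^2}{\psi'(\tau)}, & r&=\varphi(\tau)-(\delta-\tau)\varphi'(\tau),\\
q&=\tau+\frac{\psi(\tau)}{\psi'(\tau)}, & s&=(\delta-\tau)^2\varphi'(\tau).
\end{aligned} \tag{6}$$

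If $\mathcal P$ or $\mathcal N$ is empty, the corresponding part of (5) is omitted. By (6), the functions $p/(q-t)$ and $r+s/(\delta-t)$ match $\psi$ and $\varphi$, respectively, in value and slope at $\tau$. Thus $F$ and $F_\tau$ have the same tangent line at $\tau$.

The next iterate $t_{k+1}$ is the smallest root of $F_{t_k}$ in $(t_k,0)$. This is the iteration of [4]. For types 2 and 4, the signs in Table I produce the exchange of $\psi$ and $\varphi$ prescribed there.

### C. The Approximation Error

Let $v_j=a_j/(\sigma_j-\tau)^2$ be the slope of the $j$-th fraction at $\tau$. Then $\psi'(\tau)=\sum_{\mathcal P}v_j$ and $\psi(\tau)=\sum_{\mathcal P}v_j(\sigma_j-\tau)$. Hence $q$ is a weighted mean of the poles of $\psi$:

$$q=\frac{\sum_{j\in\mathcal P}v_j\sigma_j}{\sum_{j\in\mathcal P}v_j}\ \ge 0. \tag{7}$$

In particular, $F_\tau$ is continuous on $(-\infty,0)$.

Any fraction $a/(\sigma-t)$, with slope $v=a/(\sigma-\tau)^2$ at $\tau$, differs from its tangent line by

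$$\frac{a}{\sigma-t}-\frac{a}{\sigma-\tau}-v(t-\tau)=(t-\tau)^2\frac{v}{\sigma-t}. \tag{8}$$

Apply (8) to every fraction in $F$ and $F_\tau$. The two fractions in $F_\tau$ have slopes $\sum_{\mathcal P}v_j$ and $\sum_{\mathcal N}v_j$, and the common tangent line cancels. We obtain

$$F(t)-F_\tau(t)=(t-\tau)^2\Bigg\{\sum_{j\in\mathcal P}v_j\Big(\frac1{\sigma_j-t}-\frac1{q-t}\Big)+\sum_{j\in\mathcal N}v_j\Big(\frac1{\delta-t}-\frac1{\sigma_j-t}\Big)\Bigg\}. \tag{9}$$

The first sum is nonnegative by (7) and Jensen's inequality, because $\sigma\mapsto1/(\sigma-t)$ is strictly convex on $[0,\infty)$. The second is nonnegative term by term, because $\delta\le\sigma_j$. For $\tau,t\le t^*$, each difference in parentheses is at most $1/|t^*|$, and $v_j\le a_j/|t^*|^2$. With $M=\sum_ja_j/|t^*|^3$, we therefore have

$$0\le F(t)-F_\tau(t)\le M(t-\tau)^2\qquad(\tau,t\le t^*). \tag{10}$$

Both sums in (9) vanish precisely when each of $\psi$ and $\varphi$ has at most one distinct pole. We call this the *exact case*, since then $F_\tau=F$. In every other case, the left inequality in (10) is strict for $t\ne\tau$.

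### D. Advantages of the Error Formula

The proof in [4] has three parts.

- It takes the one-sided bounds on $\psi$ and $\varphi$ from [1].
- It obtains convergence by constructing an auxiliary point on a tangent line and bounding a contraction factor, with an adjustment for multiple roots.
- It obtains the rate by substituting (6) into the update equation, expanding both sides about $t^*$ and passing to a limit.

The left half of (10) replaces the first part. The right half, evaluated at two consecutive iterates, replaces the other two (Appendices A and B). No contraction factor, second derivative or asymptotic expansion is needed, and multiple roots require no separate treatment. The quadratic estimate also holds from the first iteration, with an explicit constant.

## IV. Examples

Two functions of the form (3) explain the conventions in the Appendix. In both, $t_0=-2$ and $t^*=-1$.

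### A. The Exact Case

For $F(t)=5+t+4/t$, we have $F_\tau=F$ and $t_1=t^*$. If $\varepsilon<1$, no iterate lies in the half-open interval $[t^*-\varepsilon,t^*)$ printed in [4, Theorem 2]. In the exact case that interval must therefore be closed, as it is in [4, Section III-C]. We prove the half-open statement in all other cases.

### B. A Start at a Multiple Root

Let

$$F(t)=16+t+\frac{27}{1-t}+\frac4t-\frac{147}{5-t}=\frac{(t+2)^2(t+1)(t+5)}{t(1-t)(5-t)}.$$

Here (4) holds and $F(t_0)=F'(t_0)=0$. By (8),

$$F_{t_0}(t)=(t+2)^2\Big(\frac3{1-t}+\frac4t\Big)<0,\qquad t\in(-2,0).$$

Thus $t_1$ does not exist, and there is no sequence to analyze.

## V. Conclusion

The rational approximation of [1], [4] moves the poles of $\psi$ to their weighted mean and the poles of $\varphi$ to their minimum, while keeping the tangent line fixed. Each move can only lower the event function, and only by a second order amount. This observation proves both the global convergence and the quadratic rate of event detection.

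## References

[1] J. R. Bunch, C. P. Nielsen, and D. C. Sorensen, "Rank-one modification of the symmetric eigenproblem," *Numerische Mathematik*, vol. 31, pp. 31–48, 1978.

[2] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

[3] T. Hastie, S. Rosset, R. Tibshirani, and J. Zhu, "The entire regularization path for the support vector machine," *Journal of Machine Learning Research*, vol. 5, pp. 1391–1415, 2004.

[4] M. Karasuyama and I. Takeuchi, "Nonlinear regularization path for quadratic loss support vector machines," *IEEE Transactions on Neural Networks*, vol. 22, no. 10, pp. 1613–1625, 2011.

[5] R.-C. Li, "Solving secular equations stably and efficiently," University of Tennessee, Tech. Rep. UT-CS-94-260, 1994.

[6] X.-J. Li, H. Zhou, K. Lange, and G.-L. Tian, "The upper-crossing/solution (US) algorithm for root-finding with strongly stable convergence," arXiv:2212.00797.

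[7] A. Melman, "A unifying convergence analysis of second-order methods for secular equations," *Mathematics of Computation*, vol. 66, pp. 333–344, 1997.

[8] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[9] Ya. D. Sergeyev, P. Daponte, D. Grimaldi, and A. Molinaro, "Two methods for solving optimization problems arising in electronic measurements and electrical engineering," *SIAM Journal on Optimization*, vol. 10, pp. 1–21, 1999, arXiv:1103.3801.

## Appendix

We keep the numbering of [4]. Let $F$ satisfy (3) and (4). In the single situation $F(t_0)=F'(t_0)=0$, we take the existence of $t_1$ as given, which Section IV-B shows to be necessary. The following condition is used only for the rate.

**Assumption 1** $F'(t^*)\ne0$.

For an event of type 3, this reads $\psi'(t^*)+\rho-\varphi'(t^*)\neq0$, which is the assumption of [4].

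**Theorem 2** *In the exact case, $t_1=t^*$. In every other case, all iterates exist, $t_0<t_1<t_2<\cdots<t^*$, and $t_k\to t^*$, whether or not Assumption 1 holds. In particular, for each $\varepsilon>0$, they enter $[t^*-\varepsilon,t^*)$ after finitely many steps.*

**Theorem 3** *Under Assumption 1, there is a constant $\kappa$ such that*

$$|t^*-t_{k+1}|\le\kappa\,|t^*-t_k|^2\qquad\text{for every }k\ge0 .$$

In the exact case $F_{t_0}=F$, so the iteration stops at $t_1=t^*$. We then set $t_k=t^*$ for $k\ge1$, and both theorems are immediate. We exclude this case below.

### A. Proof of Theorem 2

*Proof:* Suppose that $t_k\in[t_0,t^*)$ and $F(t_k)>0$. By the strict form of (10),

$$F_{t_k}(t_k)=F(t_k)>0,\qquad F_{t_k}(t^*)<F(t^*)=0 .$$

By continuity, $t_{k+1}$ exists and lies in $(t_k,t^*)$. By (4), $F(t_{k+1})>0$, so the argument repeats. It starts at $k=0$ if $F(t_0)>0$, and otherwise at $k=1$ by Appendix C. Hence the iterates increase to a limit $\bar t\in(t_0,t^*]$.

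Since $F_{t_k}(t_{k+1})=0$, (10) gives

$$0\le F(t_{k+1})\le M(t_{k+1}-t_k)^2. \tag{11}$$

The right side tends to zero, so $F(\bar t)=0$. By (4), $\bar t=t^*$. ■

### B. Proof of Theorem 3

*Proof:* The function $F(t)/(t^*-t)$ is continuous and positive on $[t_1,t^*)$, and it has the nonzero limit $-F'(t^*)$ at $t^*$. Its infimum $m$ on this interval is therefore positive. By (11),

$$m\,(t^*-t_{k+1})\le F(t_{k+1})\le M(t_{k+1}-t_k)^2\le M(t^*-t_k)^2 .$$

Take $\kappa=M/m$. ■

### C. The First Step When $F(t_0)=0$

The proof in [4] begins from a given $t_1\in(t_0,t^*)$, so this subsection has no counterpart there. We check that this inclusion also holds when $F(t_0)=0$, as happens for an index that has just changed sets. By (4), $F'(t_0)\ge0$.

If $F'(t_0)>0$, tangency makes $F_{t_0}$ positive just to the right of $t_0$. Since $F_{t_0}(t^*)<0$, the point $t_1$ exists and lies in $(t_0,t^*)$.

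If $F'(t_0)=0$, the common tangent line is zero. By (4) and (8), $\mathcal P$ and $\mathcal N$ are then both nonempty. Take $\tau=t_0$, and multiply $F$ and $F_{t_0}$ by the positive factor $(\delta-t)/(t-t_0)^2$ on $(t_0,0)$. By (8), the results are

$$H(t)=\sum_{j\in\mathcal P}v_j\frac{\delta-t}{\sigma_j-t}-\sum_{j\in\mathcal N}v_j\frac{\delta-t}{\sigma_j-t},\qquad H_0(t)=\psi'(t_0)\frac{\delta-t}{q-t}-\varphi'(t_0).$$

The derivative of $(\delta-t)/(\sigma_j-t)$ is $(\delta-\sigma_j)/(\sigma_j-t)^2$. It is nonpositive for $j\in\mathcal N$, and it is at least $(\delta-\sigma_j)/(\delta-t)^2$ for every $j$. Hence, by (7),

$$H'(t)\ge\psi'(t_0)\frac{\delta-q}{(\delta-t)^2}.$$

By (4), $H'$ is negative somewhere, so $\delta<q$ and $H_0$ is decreasing. Since $H_0(t^*)<0$, the function $F_{t_0}$ has no root in $[t^*,0)$. Therefore $t_1\in(t_0,t^*)$. ■
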